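\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the data-driven\\ closed-loop parametrization under noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Berberich, Koch, Scherer, and Allg\"ower on discrete-time linear systems with process noise.
For feedback gains that are the product of the input data matrix and a right inverse of the state data matrix, the theorem describes exactly which closed-loop matrices are consistent with the measurements.
Our proof reads a consistent model off the data and uses one identity for both set inclusions.
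It needs neither the Fredholm alternative nor the augmented matrix equation of the original argument, and it adds no hypothesis.
For a quadratic noise bound, the accompanying sufficient conditions for robust stability and performance follow from the same identity by substitution.
An example shows that the theorem itself implies the Fredholm alternative for real matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}
Over the past years, many methods have been developed for computing a controller from measurements without first identifying the plant.
A common starting point is the observation of De Persis and Tesi~\cite{DePersis} that, for a linear time-invariant (LTI) system under state-feedback, sufficiently rich noise-free data determine the closed-loop matrix through a linear formula.
If the data are noisy, then many systems explain them, and a guarantee has to cover a whole set of closed-loop matrices.

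This set was determined by Berberich, Koch, Scherer, and Allg\"ower in~\cite[Theorem~4]{Berberich}, the main theorem of their paper.
Their proof obtains an auxiliary matrix from the Fredholm alternative and then shows that it solves an augmented equation, which couples the data with the desired closed loop.
Several related results have appeared since.
For persistently exciting data, an open-loop version is proven in~\cite[Lemma~8]{Koch}.
That proof is the closest to ours: it already does without the augmented equation, but it still rests on the Fredholm alternative.
The errors-in-variables version~\cite[Lemma~2]{Braendle} keeps the augmented equation and makes solvability of the data equation part of the definition of the admissible errors.
Zonotopic disturbance sets and prior model knowledge are treated in~\cite{Modares}.
Another line of work~\cite{Waarde,WaardeQMI} bypasses the closed-loop parametrization and describes the consistent open-loop systems by a quadratic matrix inequality.

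This note proves~\cite[Theorem~4]{Berberich}, at full strength, directly from the definitions.
Once a candidate disturbance is subtracted, each linear combination of the samples consists of a state, an input, and a successor state.
The kernel constraint in the theorem says that the successor depends only on the state and the input.
This dependence is the model we are looking for.

The ingredients are known.
Multiplying the data equation by the controller parameter is due to~\cite[Theorem~2]{DePersis} and is also used in~\cite{Berberich,Koch}.
Defining a linear map on a range and extending it by zero is a textbook device, which appears, e.g., in the proof of Douglas' factorization lemma~\cite{Douglas}.
The original proof is already elementary, and our contribution is to reduce it to these two steps, with no appeal to an external theorem.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} contains the proof, followed by direct derivations of the stability and performance conditions of~\cite{Berberich}.
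The example in Section~\ref{sec:example} relates the theorem to the Fredholm alternative, and Section~\ref{sec:conclusion} summarizes the note.

\section{Preliminaries}\label{sec:prelim}
All matrices are real.
The image of a matrix $M$ is $\im M$, and the columns of $M^\perp$ form a basis of $\ker M$.
Thus, $YM^\perp=0$ means $\ker M\subseteq\ker Y$, which is no restriction if $\ker M=\{0\}$.
We abbreviate $L^\top ML$ by $[*]^\top ML$.
A square matrix is called stable if its eigenvalues lie in the open unit disc, and $\ell_2$ is the space of sequences with finite energy.

The plant is the LTI system
\begin{align}\label{eq:sys}
\begin{split}
x_{k+1}&=Ax_k+Bu_k+B_ww_k,\\
z_k&=Cx_k+Du_k+D_ww_k,
\end{split}
\end{align}
with state $x_k\in\mathbb{R}^n$, input $u_k\in\mathbb{R}^m$, disturbance $w_k\in\mathbb{R}^{m_w}$, and performance output $z_k\in\mathbb{R}^{p_z}$.
The true value $(A_{tr},B_{tr})$ of $(A,B)$ is unknown, and the remaining matrices are given.
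An experiment of length $N$ provides
\begin{align*}
X&=\begin{bmatrix}x_0&\dots&x_{N-1}\end{bmatrix},&
X_+&=\begin{bmatrix}x_1&\dots&x_N\end{bmatrix},\\
U&=\begin{bmatrix}u_0&\dots&u_{N-1}\end{bmatrix},&
Z&=\begin{bmatrix}X\\U\end{bmatrix}.
\end{align*}
The disturbance samples of the experiment form a matrix $\hat W$, of which we only know that it belongs to a given set $\mathcal{W}\subseteq\mathbb{R}^{m_w\times N}$.
We take the following definition and noise model from~\cite{Berberich}.

\begin{definition}\label{def:pe}
The data are persistently exciting if $Z$ has rank $n+m$.
\end{definition}

\begin{assumption}\label{ass:noise}
It holds that $\mathcal{W}=\{W\mid\Phi(W)\succeq0\}$, where
\begin{align*}
\Phi(W)=[*]^\top P_w\begin{bmatrix}W\\I\end{bmatrix},\qquad
P_w=\begin{bmatrix}Q_w&S_w\\S_w^\top&R_w\end{bmatrix},
\end{align*}
and $P_w$ is a known symmetric matrix with $R_w\succ0$.
\end{assumption}

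Neither property is assumed below unless we say so.

\section{Data-driven closed loop}\label{sec:main}
We begin with the parametrization theorem.
The identity on which its proof rests then yields the conditions for stability and performance.

\subsection{Exact parametrization}\label{sec:param}
A pair $(A,B)$ explains the data with the disturbance $W$ if
\begin{align}\label{eq:data}
\begin{bmatrix}A&B\end{bmatrix}Z=X_+-B_wW.
\end{align}
Let $\Sigma_{X,U}$ consist of the pairs that satisfy~\eqref{eq:data} for some $W\in\mathcal{W}$.
For $K\in\mathbb{R}^{m\times n}$ and $G\in\mathbb{R}^{N\times n}$, the two sets to be compared are
\begin{align*}
\Sigma_{X,U}^K&=\{A+BK\mid(A,B)\in\Sigma_{X,U}\},\\
\mathcal{A}_G&=\{(X_+-B_wW)G\mid W\in\mathcal{W},\\
&\hspace{8em}(X_+-B_wW)Z^\perp=0\}.
\end{align*}

\begin{theorem}[{\cite[Theorem~4]{Berberich}}]\label{thm:main}
The sets $\Sigma_{X,U}^K$ and $\mathcal{A}_G$ are equal whenever
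\begin{align}\label{eq:G}
ZG=\begin{bmatrix}I\\K\end{bmatrix}.
\end{align}
\end{theorem}

\begin{proof}
Fix $W\in\mathcal{W}$ and let $Y=X_+-B_wW$.
If $(A,B)$ satisfies~\eqref{eq:data}, then right-multiplication by $Z^\perp$ and by $G$ gives
\begin{align}\label{eq:key}
YZ^\perp=0,\qquad YG=A+BK.
\end{align}
Hence $\Sigma_{X,U}^K\subseteq\mathcal{A}_G$.

Conversely, let $YZ^\perp=0$.
Then $Zg=Zh$ implies $Yg=Yh$ for $g,h\in\mathbb{R}^N$, so
\begin{align}\label{eq:map}
Zg\mapsto Yg
\end{align}
is a well-defined linear map on $\im Z$.
Extend it linearly to $\mathbb{R}^{n+m}$, by zero on a complement of $\im Z$, and let $\begin{bmatrix}A&B\end{bmatrix}$ be its matrix.
Then~\eqref{eq:data} holds by construction, and~\eqref{eq:key} gives $YG=A+BK\in\Sigma_{X,U}^K$.
\end{proof}

The map~\eqref{eq:map} sends the state-input pair $(Xg,Ug)$ to its successor $Yg$.
The data say nothing about the dynamics outside $\im Z$, which is why any linear extension will do.
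By~\eqref{eq:G}, every pair $(x,Kx)$ lies in $\im Z$, so the closed loop does not depend on the extension chosen.
This explains why the theorem needs no persistence of excitation.
As in the original proof, the shape of $\mathcal{W}$ plays no role.

Two parts of the argument in~\cite{Berberich} are no longer needed.
The first is the Fredholm alternative, i.e., the duality between the kernel and the row space of $Z$, which is cited there without proof.
The proof above involves no duality, rank count, or pseudoinverse, and uses only that a subspace of $\mathbb{R}^{n+m}$ has a complement.
The second is the augmented equation
\begin{align*}
\begin{bmatrix}A&B\end{bmatrix}
\begin{bmatrix}X&I\\U&K\end{bmatrix}
=Y\begin{bmatrix}I&G\end{bmatrix},
\end{align*}
which is set up, factored, and solved there in order to match the data and the closed loop simultaneously.
By~\eqref{eq:key}, every model that matches the data has the right closed loop, so one computation serves both inclusions.

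\begin{remark}
The matrix $G$ enters the proof only as a right factor.
Hence, for every $G$ with $N$ rows,
\begin{align*}
\left\{\begin{bmatrix}A&B\end{bmatrix}ZG\mid(A,B)\in\Sigma_{X,U}\right\}=\mathcal{A}_G,
\end{align*}
with $\mathcal{A}_G$ defined by the same formula as before.
If $ZG=I$, which requires persistently exciting data, this is~\cite[Lemma~8]{Koch}.
\end{remark}

With persistently exciting data, Theorem~\ref{thm:main} applies to every feedback gain.

\begin{corollary}[{\cite[Corollary~5]{Berberich}}]
For persistently exciting data,
\begin{align*}
\bigcup_{G:\,XG=I}\mathcal{A}_G=\bigcup_{K\in\mathbb{R}^{m\times n}}\Sigma_{X,U}^K.
\end{align*}
\end{corollary}

\begin{proof}
Each $G$ with $XG=I$ satisfies~\eqref{eq:G} for $K=UG$.
Since $Z$ is surjective, each $K$ satisfies~\eqref{eq:G} for some $G$, and then $XG=I$.
Theorem~\ref{thm:main} therefore shows that both unions run over the same sets.
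\end{proof}

\subsection{Robust stability}\label{sec:stab}
In~\cite{Berberich}, the design conditions are obtained by writing a superset of $\mathcal{A}_G$ as a linear fractional transformation and citing results from robust control~\cite{SchererWeiland,Scherer}.
Only the elementary sufficiency part of the full-block S-procedure in those references is needed.
It amounts to a standard substitution, which we carry out here to keep the note self-contained.

\begin{corollary}[{\cite[Corollary~6]{Berberich}}]\label{cor:stab}
Let Assumption~\ref{ass:noise} hold, and let $\mathcal{X}\succ0$ and $G\in\mathbb{R}^{N\times n}$ satisfy $XG=I$ and
\begin{align}\label{eq:stab}
[*]^\top\diag(-\mathcal{X},\mathcal{X},P_w)
\begin{bmatrix}I&0\\X_+G&B_w\\0&I\\-G&0\end{bmatrix}\prec0.
\end{align}
Then the gain $K=UG$ makes $A+BK$ stable for every $(A,B)\in\Sigma_{X,U}$.
\end{corollary}

\begin{proof}
Let $(A,B)$ satisfy~\eqref{eq:data} with $W\in\mathcal{W}$, and write $A_K=A+BK$.
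Since~\eqref{eq:G} holds, \eqref{eq:key} gives $A_K=X_+G-B_wWG$.
Multiply~\eqref{eq:stab} from the right by the injective matrix $\left[\begin{smallmatrix}I\\-WG\end{smallmatrix}\right]$ and from the left by its transpose.
The result is
\begin{align*}
A_K^\top\mathcal{X}A_K-\mathcal{X}+G^\top\Phi(W)G\prec0,
\end{align*}
and $\Phi(W)\succeq0$ yields
\begin{align}\label{eq:lyap}
A_K^\top\mathcal{X}A_K-\mathcal{X}\prec0.
\end{align}
If $A_Kv=\mu v$ with $0\neq v\in\mathbb{C}^n$, then~\eqref{eq:lyap} gives $(|\mu|^2-1)\,\bar v^\top\mathcal{X}v<0$, so $|\mu|<1$.
\end{proof}

\subsection{Robust performance}\label{sec:perf}
The same substitution handles the channel from $w$ to $z$.

\begin{definition}\label{def:perf}
Let $P=\left[\begin{smallmatrix}Q&S\\S^\top&R\end{smallmatrix}\right]$ be symmetric with $R\succeq0$.
System~\eqref{eq:sys} under the feedback $u_k=Kx_k$ has quadratic performance with index $P$ if, for some $\varepsilon>0$, all its trajectories with $x_0=0$ and $w\in\ell_2$ obey
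\begin{align}\label{eq:perfdef}
\sum_{k=0}^\infty[*]^\top P\begin{bmatrix}w_k\\z_k\end{bmatrix}
\leq-\varepsilon\sum_{k=0}^\infty\|w_k\|^2.
\end{align}
\end{definition}

\begin{corollary}[{\cite[Corollary~10]{Berberich}}]\label{cor:perf}
Let Assumption~\ref{ass:noise} hold and let $P$ be as in Definition~\ref{def:perf}.
Suppose that $\mathcal{X}\succ0$, $\lambda>0$, and $G\in\mathbb{R}^{N\times n}$ satisfy $XG=I$ and
\begin{align}\label{eq:perf}
L^\top\diag(-\mathcal{X},\mathcal{X},P,\lambda P_w)\,L\prec0,
\end{align}
where
\begin{align*}
L=\begin{bmatrix}
I&0&0\\X_+G&B_w&B_w\\0&I&0\\C+DUG&D_w&0\\0&0&I\\-G&0&0
\end{bmatrix}.
\end{align*}
Then, for $K=UG$ and every $(A,B)\in\Sigma_{X,U}$, the matrix $A+BK$ is stable and the closed loop has quadratic performance with index $P$.
\end{corollary}

\begin{proof}
Choose $\varepsilon>0$ such that the matrix in~\eqref{eq:perf} is $\preceq-\varepsilon I$, and take $W$ and $A_K$ as in the previous proof.
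For arbitrary vectors $x$ and $w$, let $x^+=A_Kx+B_ww$ and $z=(C+DK)x+D_ww$.
By~\eqref{eq:key}, $L$ maps the vector $(x,w,-WGx)$ to $(x,x^+,w,z,-WGx,-Gx)$.
We evaluate the quadratic form in~\eqref{eq:perf} at the former vector and drop the term $\lambda x^\top G^\top\Phi(W)Gx\geq0$.
This gives
\begin{align}\label{eq:diss}
\begin{split}
(x^+)^\top\mathcal{X}x^+-x^\top\mathcal{X}x&+[*]^\top P\begin{bmatrix}w\\z\end{bmatrix}\\
&\leq-\varepsilon\left(\|x\|^2+\|w\|^2\right).
\end{split}
\end{align}
For $w=0$, the term containing $P$ equals $z^\top Rz\geq0$.
Hence~\eqref{eq:lyap} holds, and $A_K$ is stable.

Now consider a closed-loop trajectory with $x_0=0$ and $w\in\ell_2$.
Summing~\eqref{eq:diss} over $k=0,\dots,t$ and using $x_{t+1}^\top\mathcal{X}x_{t+1}\geq0$ gives~\eqref{eq:perfdef} with both sums truncated at $t$.
Since $A_K$ is stable, $x$ is the convolution of $w$ with an exponentially decaying sequence.
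Thus $x,z\in\ell_2$, both series converge, and $t\to\infty$ proves~\eqref{eq:perfdef}.
\end{proof}

Corollaries~\ref{cor:stab} and~\ref{cor:perf} use only the identity~\eqref{eq:key}.
The map~\eqref{eq:map} is needed solely for the exactness of the parametrization.

\section{Example}\label{sec:example}
The following scalar-state example shows that Theorem~\ref{thm:main} contains the Fredholm alternative, even if the data are required to come from a trajectory of~\eqref{eq:sys} and Assumption~\ref{ass:noise} is imposed.

Let $F\in\mathbb{R}^{m\times p}$ and $y\in\mathbb{R}^{1\times p}$ be arbitrary.
Choose $n=m_w=1$, $N=p+1$, $A_{tr}=0$, $B_{tr}=0$, and $B_w=-1$.
Run the system from $x_0=1$ with $\hat W=0$, applying first $u_0=0$ and then the columns of $F$.
The data are
\begin{align*}
Z=\begin{bmatrix}1&0\\0&F\end{bmatrix},\qquad X_+=0,
\end{align*}
so $X_+-B_wW=W$.
Condition~\eqref{eq:G} holds for $K=0$ and $G=\begin{bmatrix}1&0&\dots&0\end{bmatrix}^\top$.
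In Assumption~\ref{ass:noise}, take $Q_w=-1$, $S_w=0$, and
\begin{align*}
R_w=(TT^\top)^{-1}\succ0,\qquad T=\begin{bmatrix}1&-y\\0&I\end{bmatrix}.
\end{align*}
Since $T^\top\Phi(W)T=I-(WT)^\top(WT)$, we obtain
\begin{align*}
\mathcal{W}=\left\{\begin{bmatrix}a&v\end{bmatrix}\;\middle|\;a^2+\|v-ay\|^2\leq1\right\},
\end{align*}
where $a\in\mathbb{R}$ and $v\in\mathbb{R}^{1\times p}$.
This set contains $\hat W$, and its only element with $a=1$ is $\begin{bmatrix}1&y\end{bmatrix}$.
Moreover, $WG=a$, and~\eqref{eq:data} reads $\begin{bmatrix}A&BF\end{bmatrix}=W$.
Consequently,
\begin{align*}
1\in\mathcal{A}_G&\iff yF^\perp=0,\\
1\in\Sigma_{X,U}^K&\iff y=BF\text{ for some }B\in\mathbb{R}^{1\times m}.
\end{align*}
By Theorem~\ref{thm:main}, the two conditions on the right are equivalent.
This is the Fredholm alternative for $F$, and the matrix form used in~\cite{Berberich,Koch} follows row by row.
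Thus, the result cited in those proofs is itself a special case of the theorem, and any self-contained proof has to establish it in some form.
In Section~\ref{sec:param}, this is done by the map~\eqref{eq:map}.

\section{Conclusion}\label{sec:conclusion}
For gains $K=UG$ with $XG=I$, we have proven the closed-loop parametrization of~\cite{Berberich} in two steps.
The kernel constraint makes the disturbance-corrected data a linear map from states and inputs to successors, and evaluating this map on the pairs $(x,Kx)$ gives the closed loop.
Under the quadratic noise bound, the sufficient conditions of~\cite{Berberich} for stability and performance follow from the same identity.
Their conservatism is unchanged, and we refer to~\cite{Waarde,WaardeQMI} for necessary and sufficient conditions for quadratic stabilization under related noise models.

\end{document}
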